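\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}

\begin{document}

\begin{frontmatter}

\title{A Sharp Density Threshold for Picker Routing\\
in Rectangular Warehouses with Multiple Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Picker routing asks for a shortest closed route through given
locations in a warehouse. It is solvable in polynomial time for a
fixed number of cross-aisles, but is NP-hard in general. In this work,
we determine how dense a pick list must be for the problem to remain
tractable with any number of aisles and cross-aisles. Suppose that
aisles are $w$ apart, blocks have length $\ell$, and every aisle has a
pick at each end and at most $\gamma$ between consecutive picks, for
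fixed rational $w$, $\ell$ and $\gamma$. With an odd number of aisles,
the problem is polynomial if $\gamma\le w/2$ and strongly NP-hard
otherwise. With an even number, the threshold is $\max\{\ell,w\}/2$.
For $\gamma\le w/2$, some minimal route crosses between each pair of
adjacent aisles exactly twice, wherever the cross-aisles lie. The
threshold $w/2$ also holds for the rectilinear traveling salesman
problem on the same point sets.
\end{abstract}

\begin{keyword}
Warehousing \sep Picker routing \sep Tour subgraphs \sep
Double traversals \sep Computational complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

A warehouse picker must leave a depot, collect the items on a pick
list and return, traveling as little as possible.
Ratliff and Rosenthal~\cite{ratliff} solved this problem by dynamic
programming for two cross-aisles, Roodbergen and
de~Koster~\cite{roodbergen} for three, and Pansart
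et~al.~\cite{pansart} for any number. The last algorithm builds on one
for the rectilinear traveling salesman problem~\cite{cambazard}, and
both take time exponential in the number of cross-aisles. When that
number is part of the input, the problem is strongly
NP-hard~\cite{prunet}.

Recent work has looked for simpler routes in rectangular warehouses by
removing double traversals. Revenant et~al.~\cite{revenant} showed that
a single block needs none. Dunn et~al.~\cite{dunn} showed that, with
any number of blocks, none is needed to connect horizontal edges. This
was later used to recover the vertical edges of a route from its
horizontal edges~\cite{dunn2}. These results leave exponentially many
choices for the horizontal edges between two aisles, so they do not
give a polynomial algorithm for an unbounded number of blocks.

Dense pick lists are a natural place to look for such an algorithm.
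The S-shape route, which traverses each aisle in turn, is well known to
perform well on them~\cite{hall}. Yet they can also force double
traversals: one example in~\cite{revenant} consists of three aisles
filled with items. In this letter, we classify the complexity of dense
pick lists that reach both ends of every aisle. If consecutive picks
are at most half an aisle spacing apart, two horizontal edges between
adjacent aisles suffice, and the problem is polynomial. If any larger
distance is allowed, it is strongly NP-hard for an odd number of
aisles. For an even number of aisles, hardness begins only when the
distance also exceeds half a block. There is thus a range of densities
in which the S-shape route is optimal for every even number of aisles,
while the problem is NP-hard for odd numbers.

Our exchange arguments extend the transformation of~\cite{dunn}, which
moves one copy of a double traversal into the next aisle. The closest
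threshold result that we know is that of Alkema et~al.~\cite{alkema}.
They found the largest width of a strip in which Euclidean instances
with distinct integer $x$-coordinates always have an optimal bitonic
tour. Here neither dimension of the warehouse is bounded.

We consider $m\ge2$ vertical aisles of length $L$, numbered from left
to right, and $n\ge2$ horizontal cross-aisles, including those at
heights $0$ and $L$. The set $P$ consists of the depot and the items.
Its $k$ points lie on the aisles, possibly at intersections, and are
given in order along each aisle. Every aisle is assumed to contain a
point of $P$. The graph $G$ has the intersections and the points of $P$
as vertices, and the stretches of aisle and cross-aisle between them as
edges. Section~\ref{prerequisites} gives the definitions and states two
theorems, which are proved in Sections~\ref{structure}
and~\ref{threshold}.

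\section{Prerequisites}
\label{prerequisites}

Subgraphs of $G$ may contain several copies of an edge. A \emph{tour
subgraph} $T$ is formed by the edges of a closed walk through all of
$P$. We write $|T|$ for its length, and call it \emph{minimal} if no
tour subgraph is shorter.

\begin{theoremA}[Ratliff and Rosenthal~\cite{ratliff}]
\label{thm:euler}
A subgraph of $G$ is a tour subgraph exactly when it contains $P$, is
connected, and has only even degrees.
\end{theoremA}

Let $T$ be a tour subgraph with at most two copies of each edge. Every
minimal tour subgraph has this property. \emph{Strip} $i$ is the space
between aisles $i$ and $i+1$. It contains a positive even number of
horizontal edges of $T$. It is \emph{thin} if that number is two, and
\emph{thick} otherwise.

Order the horizontal edges of $T$ by height, breaking ties once and for
all. Let $y_1\le\dots\le y_{2r}$ be the heights of those that meet a
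given aisle. They divide the aisle into the following intervals, some
of which may have length zero:
\begin{enumerate}[(i)]
\item the \emph{passes} $[y_{2j-1},y_{2j}]$, for $1\le j\le r$;
\item the \emph{inner runs} $[y_{2j},y_{2j+1}]$, for $1\le j<r$; and
\item the \emph{end runs} $[0,y_1]$ and $[y_{2r},L]$.
\end{enumerate}
An inner run is \emph{turning} if its two horizontal edges lie in the
same strip.

The following description is essentially that of~\cite{dunn2}. By
parity, $T$ covers each pass once, and each edge of a run twice or not
at all. By connectivity, the uncovered part of a run $\rho$ is a single
interval or is empty. We call it the \emph{opening} of $\rho$ and write
$o(\rho)$ for its length. An opening contains no point of $P$, and in
an end run it reaches the end of the aisle. A run is therefore a double
traversal from which one stretch may have been omitted. The maximal
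covered intervals of an aisle are its \emph{pieces}.

Compared with a single traversal, a run $\rho$ \emph{saves}
\[
s(\rho)=2o(\rho)-|\rho|\le o(\rho).
\]
Consequently,
\begin{equation}
\label{eq:length}
|T|=mL+(\text{horizontal length of }T)-\sum_\rho s(\rho).
\end{equation}
An aisle met by $2r$ horizontal edges has $r-1$ inner runs. Hence, if
$T$ has $N$ horizontal edges and $I$ inner runs, then
\begin{equation}
\label{eq:count}
N=m+I.
\end{equation}

A \emph{gap} is a maximal stretch of an aisle that contains no point of
$P$. It is an \emph{inner gap} if it lies between two points of $P$,
and an \emph{end gap} otherwise. The first theorem allows the
cross-aisles to lie at arbitrary heights.

\begin{thm}
\label{thm:structure}
Suppose that adjacent aisles are at least $w$ apart, inner gaps have
length at most $\gamma$, and end gaps have length at most
$\beta\le\gamma$. If $2\gamma+\beta\le w$, then there is a minimal tour
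subgraph in which every strip is thin. It can be found with
$O(mn^4+k)$ arithmetic operations.
\end{thm}

For example, the theorem applies whenever all gaps have length at most
$w/3$. Call $P$ \emph{$\gamma$-dense} if it contains both ends of every
aisle and all its gaps have length at most $\gamma$. For such pick
lists, $\beta=0$ and the condition becomes $\gamma\le w/2$.

An \emph{$(\ell,w)$-warehouse} has adjacent aisles exactly $w$ apart
and adjacent cross-aisles exactly $\ell$ apart. By $\ell=0$ we mean
that there is a cross-aisle at the height of every point of $P$. Picker
routing is then the rectilinear traveling salesman problem on $P$.

\begin{thm}
\label{thm:main}
Fix rational numbers $\ell\ge0$ and $w,\gamma>0$. Consider picker
routing for $\gamma$-dense pick lists in $(\ell,w)$-warehouses with any
numbers of aisles and cross-aisles.
\begin{enumerate}[(i)]
\item For odd $m$, the problem is solvable in polynomial time if
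$\gamma\le w/2$, and is strongly NP-hard otherwise.
\item For even $m$, the problem is solvable in polynomial time if
$\gamma\le\max\{\ell,w\}/2$, and is strongly NP-hard otherwise.
\end{enumerate}
\end{thm}

\section{Proof of Theorem~\ref{thm:structure}}
\label{structure}

In this section, we show that a thick strip always allows horizontal
edges to be removed at no cost. Two local transformations exclude all
but one configuration, which is then removed as a whole.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Among the minimal tour subgraphs, let $T$ have the fewest horizontal
edges. Suppose that $T$ has a thick strip.

\paragraph{Preliminary: Case 0 (reconnection)}
Let $T'$ be a subgraph with even degrees that contains $P$, has an edge
in every strip, and has two components. A component may be a single
vertex. Some aisle meets both components, since adjacent aisles always
meet a common one. That aisle has two consecutive pieces in different
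components, and the stretch between them lies in a gap. Adding two
copies of this stretch gives a tour subgraph. This costs at most
$2\gamma$ and adds no horizontal edge.

\paragraph{Case 1: A turning run has its edges in a thick strip}
Let the run be $[y,y']$. Delete its two horizontal edges, replace the
run by a single traversal, and add one copy of $[y,y']$ to the aisle on
the other side of the strip. All degrees remain even, and the length
changes by at most
\[
-2w+\bigl(2\gamma-(y'-y)\bigr)+(y'-y)=2\gamma-2w.
\]
On each side of the strip, the ends of the deleted edges are now
joined. Hence there are at most two components. After Case~0, the total
change is at most $4\gamma-2w\le0$, contrary to the choice of $T$.

\medskip
It follows that strips $1$ and $m-1$ are thin. It also follows that an
aisle bordering a thick strip has no turning run at all. Indeed, such a
run would use both edges of a thin strip on the other side. The aisle
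has at least one more inner run, and Case~1 would apply to it.

Say that an aisle \emph{leans on} a strip if its lowest and highest
horizontal edges both lie in that strip. On an aisle bordering a thick
strip, every inner run pairs a left edge with a right edge. So the two
strips beside it have equally many edges, unless the aisle leans on one
of them, which then has exactly two more.

\paragraph{Case 2: Strip $i$ is thick, and aisles $i+1$ and $i+2$ both
have their lowest edge on the left}
Let these two edges have heights $d$ and $h$, respectively. The first
inner run of aisle $i+1$ is not turning. It therefore joins the edge at
height $h$, which is the lowest in strip $i+1$, to an edge of strip $i$
at some height $q$. In particular, $d\le\min\{q,h\}$. Make the
following changes:
\begin{enumerate}[(i)]
\item delete the two edges of strip $i$ at heights $d$ and $q$, and add
one copy of $[d,q]$ to aisle $i$;
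\item replace the first inner run of aisle $i+1$ by a single traversal;
and
\item lower the edge of strip $i+1$ from height $h$ to height $d$, and
replace the part $[d,h]$ of the end run of aisle $i+2$ by a single
traversal.
\end{enumerate}
All degrees remain even. The length changes by at most
\[
-2w+(q-d)+\bigl(2\gamma-|q-h|\bigr)+\bigl(2\beta-(h-d)\bigr)
\le 2\gamma+2\beta-2w.
\]
Every end of a removed horizontal edge is joined to the point at height
$d$ on aisle $i$ or on aisle $i+1$. Hence there are at most two
components. After Case~0, the total change is at most
$4\gamma+2\beta-2w\le0$, again a contradiction. By reflection, the same
argument applies with left and right exchanged, and with highest edges
in place of lowest edges.

\paragraph{Case 3: The remaining configuration}
Suppose that strip $i$ is thick and strip $i-1$ is thin. Then aisle $i$
leans on strip $i$, which has four edges. If strip $i+1$ were thick,
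Case~2 for that strip would force aisle $i+1$ to lean on strip $i$.
This would leave only two edges in strip $i+1$. So strip $i+1$ is thin,
and aisle $i+1$ leans on strip $i$. Case~2 for strip $i$ now shows that
aisle $i+2$ leans on strip $i+2$, and aisle $i-1$ leans on strip $i-2$.

Take $i$ to be the leftmost thick strip, and repeat this argument to
the right. We obtain $t\ge1$ thick strips $i,i+2,\dots,j$, each with
four edges, such that all other strips from $i-2$ to $j+2$ are thin.
Each of the aisles $i-1,\dots,j+2$ leans on its adjacent strip of the
same parity as $i$. Aisles $i-1$ and $j+2$ have one inner run each, and
the $2t$ aisles between them have two each.

Delete the middle two edges of each of these thick strips. In each of
the strips $i-1,i+1,\dots,j+1$, either keep the two edges or
\emph{collapse} them, by lowering the upper edge to the height of the
lower one. Then rebuild aisles $i-1,\dots,j+2$. Their end runs are
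unchanged, their two passes are covered once, and their one inner run
is covered twice, apart from at most one opening free of $P$.

Every such choice gives a tour subgraph. To see this, note that in a
connected graph with even degrees, both sides of a cut with two edges
are connected. Thus the parts of $T$ to the left of strip $i-2$ and to
the right of strip $j+2$ are connected. Each new pass has one edge on
the left and one on the right, so the new passes lie on two paths
between these parts. All other covered points of the rebuilt aisles are
attached to the passes.

We claim that strip $i-1$ can be treated so that the total saving of
the inner runs on aisles $i-1$ and $i$ falls by at most $2\gamma$. Let
its edges have heights $p\le p'$. In $T$, let $\rho_0=[p,p']$ be the
inner run of aisle $i-1$, and let $\rho_1,\rho_2$ be those of aisle
$i$.
\begin{enumerate}[(i)]
\item If $\rho_1$ or $\rho_2$ has no opening, the three runs save at
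most $2\gamma$. Collapsing gives a saving of zero, as required.
\item Otherwise, the middle pass of aisle $i$ cannot have both its
edges in strip $i-1$, since $T$ would then be disconnected. So one of
the two runs, say $\rho_1$, lies between heights $p$ and $p'$. Put
\[
z=o(\rho_0)+o(\rho_1)-(p'-p).
\]
Keeping the edges, together with the openings of $\rho_0$ and $\rho_1$,
saves $2z$. Collapsing saves zero. The better choice saves at least
$z$, whereas
\[
s(\rho_0)+s(\rho_1)+s(\rho_2)
\le 2o(\rho_0)-(p'-p)+o(\rho_1)+\gamma\le z+2\gamma.
\]
\end{enumerate}
This proves the claim. Treat strip $j+1$ symmetrically, and collapse
the thin strips in between. The other $4t-4$ inner runs of these aisles
saved at most $\gamma$ each in $T$. By~\eqref{eq:length}, the length
changes by at most $4t\gamma-2tw\le0$. This last contradiction shows
that every strip of $T$ is thin.

\paragraph{The algorithm}
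The state of a strip is the pair of heights of its two edges, so there
are $O(n^2)$ states. The states beside an aisle determine its passes
and runs. Each end run is doubled as far as its farthest point of $P$.
An aisle other than the first or last also has one inner run. If its
two lowest edges lie in the same strip, an opening in this run would
disconnect the subgraph, so the run is doubled. Otherwise, we open a
longest interval of the run that is free of $P$.

In either case, every piece of aisles $2,\dots,m$ has an edge on the
left. The subgraph is therefore connected, and it is a shortest tour
subgraph with the given states. The longest free intervals for all
aisles and all pairs of cross-aisles can be tabulated in $O(mn^2+k)$
operations. A shortest path computation with $O(n^4)$ transitions per
aisle then finds the best sequence of states.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
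\label{threshold}

The hardness proof uses a double traversal that has to climb through
the warehouse. Moving it to an adjacent aisle costs $w$, and allows it
to omit one more gap. Gaps longer than $w/2$ can therefore draw it from
side to side. Each crossing of the warehouse will set a variable, and
connectivity will test the clauses.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the polynomial cases. For $\gamma\le w/2$, apply
Theorem~\ref{thm:structure}. If $\gamma\le\ell/2$, every run has length
zero or at least $2\gamma$, so no run has a positive saving. By
\eqref{eq:length}, every tour then has length at least $mL+2(m-1)w$.
For even $m$, the S-shape route attains this bound.

Now let $\gamma>w/2$. We reduce from satisfiability, using an \emph{odd
construction} for part~(i) and an \emph{even construction} for
part~(ii). In the latter we also assume $\gamma>\ell/2$.

\paragraph{The construction}
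Take a formula in conjunctive normal form with $c$ clauses and
variables $x_1,\dots,x_\nu$. By adding unused variables, assume that
$\nu\ge2$ is even. Put $u=\nu$ in the odd construction. In the even
construction, put $u=\nu+1$ and let $x_u$ be one more unused variable.
Define
\begin{gather*}
\delta=\min\{2\gamma-w,\,w/3\},\qquad g=(w+\delta)/2,\qquad
m_0=2c+11,\\
K=\lceil w(\nu+1)m_0/\delta\rceil,\qquad Q=(\nu+1)(2K+1),\\
\eta=\frac{\delta}{2u(c+1)+2},\qquad \tau=2u(c+1)\eta.
\end{gather*}
Then $g\le\gamma$, $w-g\ge\delta$ and $\tau+\eta<\delta$.

The first $m_0$ aisles form the \emph{core}. Its aisles
$7,9,\dots,2c+5$ represent the clauses. The \emph{core gaps} are listed
from bottom to top in the order
\[
A_0,\ S_1,\ A_1,\ \dots,\ S_\nu,\ A_\nu,
\]
followed by $S_{\nu+1}$ in the even construction.

The \emph{anchor} $A_j$ consists of $2K+1$ \emph{long gaps} of length
$g$. For even $j$, they lie in aisles $2,1,2,\dots,1,2$. For odd $j$,
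they lie in aisles $m_0-1,m_0,\dots,m_0,m_0-1$. There are $Q$ long gaps
in all.

The \emph{selector} $S_j$ consists of two groups of \emph{short gaps},
one after the other. For odd $j$, they are as follows.
\begin{enumerate}[(i)]
\item The \emph{true group} has a gap of length $\eta$ in the aisle of
each clause that does not contain the literal $x_j$, taken from left to
right. It ends with a gap in aisle $m_0-3$.
\item The \emph{false group} begins with a gap in aisle $4$. It then
has a gap of length $\eta$ in the aisle of each clause that does not
contain $\neg x_j$, taken from left to right.
\end{enumerate}
For even $j$, take the clause aisles from right to left, and exchange
aisles $4$ and $m_0-3$. The gaps in these two aisles are sized so that
each group has total length $(c+1)\eta$. Thus every short gap has
length at least $\eta$.

Let $Z$ be the number of core gaps, and put $B=w(3Z+\nu m_0+1)$. Put
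$\lambda=\ell$ if $\ell>0$, and $\lambda=\gamma$ if $\ell=0$. Let
$\Lambda$ be the least multiple of $\lambda$ greater than $B+w$. The
$z$th core gap starts at height $z\Lambda$, so all core gaps lie below
$H=(Z+1)\Lambda$. In the odd construction, set
\[
m=m_0,\qquad L=H+\Lambda,\qquad V=L,\qquad \kappa=0.
\]

In the even construction, put $g'=\min\{\lambda,\gamma\}$ and
$\sigma=2g'-\lambda>0$. Let $M$ be the least integer greater than
$(2H+B)(1/\sigma+1/w)$, and set
\[
m=m_0+6M+1,\qquad V=2H-2M\sigma,\qquad \kappa=m-3.
\]
Let $L$ be the least multiple of $\lambda$ greater than
$3H+B+(4M+1)\lambda$. For $1\le j\le2M$, aisle $m_0+3j$ receives a
\emph{wing gap} from height $H$ to height $H+g'$.

In both constructions, define
\[
N^*=m+Q+\nu(m_0-4)+\kappa,\qquad
\Theta=mL+V+wN^*-2gQ-\tau.
\]
Choose $\varepsilon\le\eta w/(2\Theta)$ so that $1/\varepsilon$ is a
polynomially bounded integer and all lengths above are multiples of
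$\varepsilon$. On every aisle, place a point of $P$ at each multiple of
$\varepsilon$ that is not strictly inside a core or wing gap. Any of
these points serves as the depot. The pick list is $\gamma$-dense. The
size of the instance and its coordinates, in units of $\varepsilon$,
are polynomially bounded. It remains to show that the formula is
satisfiable exactly when there is a tour of length at most $\Theta$.

\paragraph{From an assignment to a tour}
Given a satisfying assignment, select all long gaps, all wing gaps, and
the group of each $S_j$ that corresponds to the value of $x_j$. Define
a path that starts at the bottom of aisle $1$ and climbs to height $H$.
Whenever it reaches the height at which a selected core gap starts, it
moves horizontally to the aisle of that gap and then resumes climbing.

In the odd construction, the path finally moves to aisle $1$ and climbs
to the top. In the even construction, it moves right to aisle $m$ and
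descends to the bottom. On the way, it alternately climbs from $H$ to
$H+\lambda$ and descends from $H+\lambda$ to $H$ in the aisles with
wing gaps.

Take one copy of every aisle and add this path. Pair the other $2m-2$
aisle ends consecutively along the top and bottom cross-aisles, using
$m-1$ horizontal edges. The bottom pairs are $(2,3),(4,5),\dots$ in
both constructions. Each selected gap is now covered twice, and we
delete both copies. The resulting subgraph contains $P$ and has even
degrees. It has $N^*$ horizontal edges and length $\Theta$.

To check connectivity, call an aisle \emph{plain} if it has no core or
wing gap. A plain aisle is a single piece. An aisle with short gaps or
a wing gap has two plain neighbors, so each of its pieces is joined to
a plain aisle. On an anchor aisle, consider a piece that starts above a
deleted gap. The path leaves this piece for a neighboring piece that
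starts lower. Repeating this leads to a plain aisle or to the bottom
piece of an anchor aisle. These four bottom pieces are joined to aisle
$3$ or aisle $m_0-2$, by the bottom pairs and by the first edges of the
path in strips $1$ and $m_0-2$.

Consecutive plain aisles are also joined. This is immediate when they
are adjacent. On aisles $4$ and $m_0-3$, and on each aisle with a wing
gap, the bottom piece has an edge on each side. Each clause aisle is
crossed horizontally by the path, at a variable that satisfies the
clause. In the even construction, the path crosses aisles $m_0-1$ and
$m_0$ horizontally at height $H$. By Theorem~\ref{thm:euler}, we have a
tour subgraph of length $\Theta$.

\paragraph{From a tour to an assignment}
Suppose that a minimal tour subgraph has length at most $\Theta$. Its
end runs have no openings, and by~\eqref{eq:count} it has at most
$\Theta/w$ inner runs. Add two copies of every opening that is not in a
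core or wing gap. This gives a tour subgraph $T$ with
$|T|\le\Theta+\eta$, all of whose openings lie in core or wing gaps.

Let $T$ have $N$ horizontal edges, and let $O$ be the total length of
its openings in wing gaps. The core gaps have total length at most
$wZ$, and $N^*\le2m-2+Z+\nu m_0$. Hence~\eqref{eq:length} gives
\begin{equation}
\label{eq:budget}
w(N-2m+2)+\sum_\rho|\rho|-2O\le V+B.
\end{equation}
The first term is nonnegative, and each thick strip contributes at
least $2w$ to it.

Each end of a horizontal edge bounds exactly one run. The runs and
horizontal edges therefore link up into closed curves and paths between
aisle ends, which we call \emph{chains}. This is the usual
decomposition of a parity correction into paths and cycles, as in the
postman problem~\cite{edmonds}. We first find a chain, or an initial
part of one, that climbs from the bottom past the heights of all core
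gaps. We call it the \emph{ascent} $\Gamma$.

\paragraph{Case 1: The odd construction}
There is an odd number of bottom ends, so some chain joins the bottom
to the top. Let $\Gamma$ be this chain, directed from the bottom. Its
runs cover every height, while by~\eqref{eq:budget} all runs together
have length at most $L+B$.

\paragraph{Case 2: The even construction}
On an aisle with a wing gap,
\begin{equation}
\label{eq:wing}
(\text{length of runs above }H)-2(\text{length of openings})
\ge-\sigma.
\end{equation}
For $\ell>0$, this holds because a run with an opening contains all of
$[H,H+\lambda]$. For $\ell=0$, it holds because the openings lie in the
runs and have total length at most $g'=\sigma$.

By~\eqref{eq:budget}, the runs have total length less than
$L-H-\lambda$. So there is a height $y^*$ between $H+\lambda$ and $L$
that meets no run, and hence no chain. Every aisle meets an odd number
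of horizontal edges below $y^*$. It follows that every odd-numbered
strip has an odd number of edges below $y^*$.

For each wing gap, consider its aisle and the two neighboring aisles.
These $2M$ triples are disjoint, and the runs of each triple save at
most $\sigma$ in total. By~\eqref{eq:budget}, at most $(2H+B)/\sigma$
triples fail to have a positive total saving, and at most $(2H+B)/w$
strips are thick. There are $M$ odd-numbered aisles with a wing gap. By
the choice of $M$, one of them, say $a$, has a triple with positive
saving and has strips $a-2$, $a-1$ and $a$ thin. Each of the strips
$a-2$ and $a$ then has exactly one edge below $y^*$.

The only inner run $[y,y']$ of aisle $a$ must have an opening, of some
length $o>0$. Thus $H+o\le y'<y^*$. We claim that this run is not
turning. Its edges cannot both lie in strip $a$, as they are below
$y^*$. Suppose that both lie in strip $a-1$. If the lower edge of strip
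$a-2$ has height at most $y$, then aisle $a-1$ has the inner run
$[y,y']$. Otherwise, it has the end run $[0,y]$. The runs of the triple
then have total length at least $2(y'-y)$ or $y'$, respectively. Both
are at least $2o$, since $o\le\lambda\le H$. This contradicts the
positive saving and proves the claim.

The chain through this run therefore crosses strip $a$ exactly once.
It stays below $y^*$, so it has one bottom end on each side of that
strip. Split it at a point of the run above $H$, and let $\Gamma$ be
the left part, directed from the bottom. The right part does not meet
the core. Each part covers every height below $H$. By~\eqref{eq:budget}
and~\eqref{eq:wing}, all runs together have length at most $2H+B$ below
$H$.

\paragraph{The shape of the ascent}
Consecutive core gaps are more than $B$ apart in height. In both cases,
there is therefore a \emph{separating height} between them, which
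$\Gamma$ crosses exactly once and which meets no chain other than the
one containing $\Gamma$. In particular, $\Gamma$ meets core gaps only
in their listed order.

Say that $\Gamma$ \emph{uses} a core gap if the gap contains the
opening of a run that $\Gamma$ traverses upward. Let $t$ be the number
of long gaps used, and let $S$ be the total length of such openings in
short gaps. Let $b$ be the number of openings in core gaps whose runs
are not on $\Gamma$. Then
\begin{equation}
\label{eq:saving}
-\sum_\rho s(\rho)\ge V-2gt-2S-gb.
\end{equation}
Indeed, in the odd construction the runs of $\Gamma$ have total length
$L$ plus twice the length of its downward runs. This excess pays for
all openings in downward runs. A run outside $\Gamma$ saves at most
$g$, and has no positive saving unless it has an opening. In the even
construction, apply the same argument to the parts of runs below $H$.
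There the two parts of the split chain account for a length of $2H$.
The parts of runs above $H$ contribute at least $-2M\sigma$,
by~\eqref{eq:wing}.

Combining~\eqref{eq:length} and~\eqref{eq:saving} with
$|T|\le\Theta+\eta$, we obtain
\begin{equation}
\label{eq:fine}
w(N-N^*)+(w+\delta)(Q-t)-gb+(\tau-2S)\le\eta.
\end{equation}
The short gaps have total length $\tau$, so $S\le\tau$ and
\begin{equation}
\label{eq:coarse}
w(N-N^*)+(w+\delta)(Q-t)-gb<\delta.
\end{equation}

The core has at least $t+b$ inner runs, and each aisle strictly between
$m_0$ and $m$ has at least one. By~\eqref{eq:count},
\[
N-N^*\ge t+b-Q-(\nu+1)m_0.
\]
Substituting in~\eqref{eq:coarse} gives $Q-t<K+1$. Thus $\Gamma$ uses a
gap of every anchor.

We can now count more precisely. Mark one upward run of $\Gamma$ with
an opening in each long gap that it uses. Between the marked runs of
consecutive anchors, $\Gamma$ crosses aisles $3,\dots,m_0-2$. Mark one
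run of this crossing on each of these aisles. In the even construction,
$\Gamma$ also crosses aisles $3,\dots,a$ after the last anchor. Mark
one run of this crossing on each of them, and one inner run on each of
the aisles $a+1,\dots,m-1$.

In total, we have marked $t+\nu(m_0-4)+\kappa$ distinct inner runs. If
$I'$ inner runs are unmarked, then $I'\ge b$, and~\eqref{eq:count}
gives $N-N^*=t-Q+I'$. Hence~\eqref{eq:coarse} implies
\[
\delta(Q-t)+(w-g)I'<\delta.
\]
Since $w-g\ge\delta$, we conclude that $t=Q$, $I'=b=0$ and $N=N^*$.

It follows that $\Gamma$ crosses aisles $3,\dots,m_0-2$ in exactly $u$
\emph{sweeps}, alternately to the right and to the left. Each sweep has
one run on each of these aisles, and they have no other inner runs. By
the separating heights, the short gaps used in sweep $j$ belong to
$S_j$.

\paragraph{Reading the assignment}
The gaps used in a sweep occur both in the order of their aisles and in
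their listed order. So, if the sweep uses the last gap of the true
group, it uses no gap of the false group. If it uses the first gap of
the false group, it uses no gap of the true group. If it uses neither,
it uses at most one gap on each clause aisle. A sweep therefore
contributes at most $(c+1)\eta$ to $S$, and at most $c\eta$ unless it
uses every gap of one group.

By~\eqref{eq:fine}, $S\ge u(c+1)\eta-\eta/2$. Hence each sweep $j$ uses
a whole group, and we give $x_j$ the corresponding value. Suppose that
the clause of aisle $i$ is not satisfied. Then every sweep traverses
its run on aisle $i$ upward, and each of these runs has an opening.
Read from the bottom, the horizontal edges of these runs lie on the
\[
(\text{left},\text{right}),\ (\text{right},\text{left}),\
(\text{left},\text{right}),\ \dots
\]

The first inner run of $\Gamma$ is on aisle $2$, so $\Gamma$ starts on
aisle $1$ or $3$. Any other chain that starts at the bottom of one of
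the aisles $1,\dots,i$ has a single horizontal edge, since every inner
run in the core is on $\Gamma$. It cannot cross a separating height, so
it joins two adjacent bottom ends. As $i$ is odd and greater than $3$,
the bottom of aisle $i$ is paired with that of aisle $i-1$. The lowest
edge of aisle $i$ is therefore on the left.

Thus every pass of aisle $i$, except possibly the highest, has both its
edges in one strip. Each strip has an even number of edges, so the
highest pass does too. The passes are separated by openings, and so no
piece of aisle $i$ has edges on both sides. This contradicts the
connectivity of $T$. The assignment therefore satisfies every clause.
\end{proof}

\section{Conclusion}

For uniformly spaced rectangular warehouses and pick lists that reach
both ends of every aisle, we have found the exact gap length at which
picker routing passes from polynomial to strongly NP-hard. Up to half
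an aisle spacing, the exponentially many states of the general dynamic
programs~\cite{pansart,cambazard} can be replaced by $O(n^2)$ states.
Beyond it, choosing where double traversals are opened is enough to
encode satisfiability. When $w<2\gamma\le\ell$, the parity of the
number of aisles alone decides whether the S-shape route is always
optimal or the problem is NP-hard. If end gaps may be as long as inner
gaps, our results place the threshold for an odd number of aisles
between $w/3$ and $w/2$. Its exact value in that setting remains open.

\end{document}
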